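# A short proof for the weighted consecutive ones problem with a fixed number of rows or columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oswald and Reinelt proved that, if the number of rows or the number of columns is fixed, the weighted consecutive ones problem is solvable in linear time and its polytope has polynomially many facets. We give a simpler, self-contained proof. The algorithm comes from ordering the endpoints of intervals, and the facet bounds come from one application of Helly's theorem.

*Keywords:* Consecutive ones problem; Polytopes; Facets; Helly's theorem

## 1. Introduction

A 0/1-matrix *is C1P* if its columns can be ordered so that the ones of every row are consecutive. In the *weighted consecutive ones problem* (WC1P) one is given a matrix $A\in\{0,1\}^{m\times n}$ and a cost $c_{ij}$ for switching each entry, and one seeks a cheapest way to make $A$ C1P. The problem arises in physical mapping [4] and is NP-hard [2]. Polyhedral work on it and its variants can be found in [8,10].

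Oswald and Reinelt [9] showed that WC1P is solvable in linear time when $m$ or $n$ is fixed. They also showed that the associated polytope has $O\big(n^{\binom{2^m}{2m}}\big)$ facets for fixed $m$, and $O(m^{n!/2})$ facets for fixed $n\ge2$. Their proof first analyzes the maximal C1P sets of distinct columns and of distinct rows. It then attaches an auxiliary matrix to each non-trivial facet, and uses its rank and the vertices of the facet to bound the support of the defining inequality.

This note proves the same results more simply. The main change is that no facet has to be examined. A point lies in the polytope exactly when certain convex subsets of a fixed simplex, one for each column or row, have a common point. Helly's theorem then bounds the number of facets. The auxiliary matrix, the analysis of tight vertices and the separate treatment of trivial facets all disappear. The algorithm keeps the principle of [9], which is to optimize each column or row separately, but it no longer needs maximal sets. For fixed $m$ we also obtain the exponent $(2m)!/2^m$, which is smaller than $\binom{2^m}{2m}$ when $m\ge4$.

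The ingredients are classical. Viewing the C1P matrices as a union of Cartesian products is the idea of [9]. Recording the endpoints of intervals as a double occurrence word is standard (see [3] for such words). The multipliers in Section 4 are those of Balas' disjunctive programming [1]. The related principle that projecting out few variables creates only polynomially many facets appears in [5, Lemma 5]. We are not aware of an earlier use of Helly's theorem for this problem.

## 2. The consecutive ones polytope

The *consecutive ones polytope* is

$$P_{\mathrm{C1}}^{m,n}=\operatorname{conv}\{M\in\{0,1\}^{m\times n}\mid M\text{ is C1P}\}.$$

We write $x_{i.}$ and $x_{.j}$ for the rows and columns of a matrix $x$, and $B\circ x=\sum_{i,j}b_{ij}x_{ij}$. With $b_{ij}=(2a_{ij}-1)c_{ij}$, turning $A$ into $M$ costs $\sum_{i,j}c_{ij}a_{ij}-B\circ M$. So WC1P asks for a C1P matrix $M$ that maximizes $B\circ M$. Running times count arithmetic operations and comparisons.

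Our tool for studying the polytope is Helly's theorem [6]. We include Radon's proof [11] for completeness.

**Theorem 1** (Helly). *Let $K_1,\dots,K_N$ be convex sets in a real affine space of dimension $l-1$, where $N\ge l\ge1$. If any $l$ of them have a common point, then all of them do.*

**Proof.** We use induction on $N$, the case $N=l$ being trivial. For $N>l$ choose points $p_j\in\bigcap_{k\ne j}K_k$, $j=1,\dots,N$. They are affinely dependent. Separating the positive and negative coefficients of a dependence gives a point $p$ in the convex hulls of two subfamilies of the $p_j$ with disjoint index sets. Each index $k$ is missing from one of these subfamilies, which therefore lies in $K_k$. Hence $p\in K_k$ for all $k$. □

## 3. Feasible sets

**Definition 1.** A *word* is a sequence $w=w_1\dots w_{2m}$ containing each of the letters $1,\dots,m$ twice. For $0\le k\le 2m$, let $v_k\in\{0,1\}^m$ be the column with a 1 in row $i$ if and only if $i$ occurs exactly once in $w_1\dots w_k$. Note that $v_{2m}=v_0=0$. We put $C_w=\{v_0,\dots,v_{2m-1}\}$.

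**Definition 2.** For an ordering $\pi$ of the $n$ columns, $R_\pi$ is the set of 0/1-rows, including the zero row, whose ones are consecutive under $\pi$.

There are $(2m)!/2^m$ words. For $n\ge2$ there are at most $n!/2$ sets $R_\pi$, because an ordering and its reverse give the same set.

**Lemma 1.** *For $M\in\{0,1\}^{m\times n}$ the following are equivalent.*

(a) *$M$ is C1P.*

(b) *Some set $C_w$ contains all columns of $M$.*

(c) *Some set $R_\pi$ contains all rows of $M$.*

**Proof.** Statement (c) restates the definition of (a).

Given (a), line up the columns so that the ones of each row are consecutive. In the gaps before, between and after the columns, write a letter $i$ at each end of the block of ones of row $i$. For a zero row, write both letters in the first gap. Letters in the same gap may come in any order. The letters form a word $w$, and a column with $k$ letters to its left equals $v_k$. This gives (b).

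Conversely, the ones of every row of $(v_0,\dots,v_{2m-1})$ are consecutive, and they stay so when columns are deleted or repeated in place. Thus (b) implies (a). □

**Example 1.** For $m=3$ and $w=121323$ we have

$$(v_0,\dots,v_5)=\begin{pmatrix}0&1&1&0&0&0\\0&0&1&1&1&0\\0&0&0&0&1&1\end{pmatrix}.$$

Lemma 1 is all we need about C1P to obtain linear time and polynomially many facets. The next lemma recovers the particular exponent $\binom{2^m}{2m}$, which is smaller than $(2m)!/2^m$ only for $m=2,3$. It corresponds to [9, Lemma 1], and we prove it by exchanging two letters.

**Lemma 2.** *If $C_w$ is inclusion-maximal among the sets of Definition 1, then $|C_w|=2m$. Hence there are at most $\binom{2^m}{2m}$ maximal sets.*

**Proof.** Suppose $v_p=v_q$ with $0\le p<q<2m$. Then each letter occurs twice or not at all in $w_{p+1}\dots w_q$. So $a=w_q$ occurs there twice and $b=w_{q+1}$ does not occur there. Consequently, every column of $C_w$ with a 1 in row $a$ agrees with $v_p$ in row $b$.

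Exchanging $w_q$ and $w_{q+1}$ changes only $v_q$, whose old value survives as $v_p$. The new $v_q$ has a 1 in row $a$ and differs from $v_p$ in row $b$. So the set has grown strictly, a contradiction. □

## 4. The number of facets of $P_{\mathrm{C1}}^{m,n}$

For $S\subseteq\mathbb R^d$, let $S^N$ be the set of $d\times N$ matrices with all columns in $S$. The following statement covers both a fixed number of rows and a fixed number of columns.

**Theorem 2.** *Fix non-empty finite sets $S_1,\dots,S_l\subseteq\mathbb R^d$, and let $P_N=\operatorname{conv}(S_1^N\cup\dots\cup S_l^N)$. For $N\ge l$, a real $d\times N$ matrix lies in $P_N$ if and only if each submatrix formed by $l$ of its columns lies in $P_l$. In particular, $P_N$ has $O(N^l)$ facets.*

**Proof.** Let $Q_i=\operatorname{conv}S_i$ and $\Delta=\{\lambda\in\mathbb R^l\mid\lambda\ge0,\ \sum_i\lambda_i=1\}$. For $u\in\mathbb R^d$ the set

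$$K(u)=\{\lambda\in\Delta\mid u\in\lambda_1Q_1+\dots+\lambda_lQ_l\}$$

is convex, since $\alpha Q_i+\beta Q_i=(\alpha+\beta)Q_i$ for $\alpha,\beta\ge0$.

The convex hull of a Cartesian product is the product of the convex hulls. So $x\in P_N$ means that $x=\sum_i\lambda_iy^i$ for some $\lambda\in\Delta$ and $y^i\in Q_i^N$. Once $\lambda$ is chosen, this is a separate condition on each column. Therefore, for every $N\ge1$,

$$x\in P_N\iff K(x_{.1})\cap\dots\cap K(x_{.N})\ne\emptyset .$$

As $\Delta$ has dimension $l-1$, the first claim is now Theorem 1.

Take a system of $f$ linear inequalities describing $P_l$. Imposing it on every choice of $l$ columns describes $P_N$ by $f\binom Nl$ inequalities, and $f$ does not depend on $N$. □

**Theorem 3.** *For fixed $m$, the polytope $P_{\mathrm{C1}}^{m,n}$ has $O(n^{e})$ facets, where*

$$e=\min\left\{\frac{(2m)!}{2^m},\binom{2^m}{2m}\right\}.$$

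**Proof.** Apply Theorem 2 to the maximal sets $C_w$. Lemma 1 gives $P_n=P_{\mathrm{C1}}^{m,n}$. The count of words and Lemma 2 give $l\le e$. □

**Theorem 4.** *For fixed $n\ge2$, the polytope $P_{\mathrm{C1}}^{m,n}$ has $O(m^{n!/2})$ facets.*

**Proof.** Transpose, and apply Lemma 1 and Theorem 2 to the sets $R_\pi$. □

For $n=1$ the polytope is a cube with $2m$ facets, so the restriction $n\ge2$ is necessary. The proof also yields the structural conclusion of [9]: every facet is defined by an inequality for a polytope of bounded size, padded with zero coefficients.

## 5. Polynomial solvability

The algorithm uses only Lemma 1.

**Theorem 5.** *WC1P can be solved in time $O\big(\frac{(2m)!}{2^m}\,mn\big)$, and also in time $O(n!\,mn)$. In particular, it can be solved in linear time if $m$ or $n$ is fixed.*

**Proof.** By Lemma 1,

$$\max_{M\text{ C1P}}B\circ M\;=\;\max_w\sum_{j=1}^n\max_{v\in C_w}B_{.j}^{\mathrm T}v\;=\;\max_\pi\sum_{i=1}^m\max_{r\in R_\pi}B_{i.}r^{\mathrm T}.$$

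Run through all words, or all orderings, in lexicographic order.

For a word $w$, the columns $v_{k-1}$ and $v_k$ differ only in row $w_k$. So each value $B_{.j}^{\mathrm T}v_k$ follows from the previous one by one addition or subtraction.

For an ordering $\pi$, let $s_k$ be the sum of the first $k$ entries of $B_{i.}$ in that ordering. The inner maximum is $\max_{0\le p\le q\le n}(s_q-s_p)$. It is found in one pass by keeping the smallest $s_p$ seen so far.

Thus each word or ordering costs $O(mn)$ operations. The inner maximizers for the best one form an optimal matrix. □

The second bound is the one stated in [9]. The first implies the bound $O\big(m^2\binom{2^m}{2m}n\big)$ given there, because $(2m)!/2^m<\binom{2^m}{2m}$ for $m\ge4$. This inequality is checked directly for $4\le m\le7$. For $m\ge8$ it follows from $\binom{2^m}{2m}\ge\big(\frac{2^m}{2m}\big)^{2m}\ge(2m)^{2m}$.

## 6. Concluding remarks

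Oswald and Reinelt observed that $\binom{2^m}{2m}$ greatly overestimates the number of maximal C1P sets of columns. Words give a sharper bound for $m\ge2$. By Lemma 1, these sets are the maximal $C_w$. By Lemma 2, no non-empty proper segment of such a word contains each of its letters twice. Pairing equal letters therefore gives an *irreducible chord diagram*. The numbers $d_m$ of these diagrams are $1,4,27,248$ for $m=2,\dots,5$ [7].

Each diagram comes from $m!$ words. A word and its reverse give the same set, and here they are distinct, since a palindrome has two equal letters in the middle. So there are at most $m!\,d_m/2$ maximal sets. For $m=2,\dots,5$ this bound is $1$, $12$, $324$ and $14\,880$, exactly the values computed in [9]. We do not prove equality for larger $m$.

The extension in [9] to the simultaneous problem, where both $M$ and $M^{\mathrm T}$ must be C1P, also carries over. This property is preserved when columns are deleted, repeated or permuted. For fixed $m$, the feasible matrices thus form a union of sets $S^n$ over a fixed family of non-empty sets $S\subseteq\{0,1\}^m$. Optimizing column by column for each $S$ takes linear time, and Theorem 2 gives polynomially many facets. The case of fixed $n$ follows by transposition.

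## References

[1] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[2] K.S. Booth, PQ-tree algorithms, Ph.D. Thesis, University of California, Berkeley, 1975.

[3] J. Burns, T. Muche, Counting irreducible double occurrence words, arXiv:1105.2926, 2011.

[4] T. Christof, M. Oswald, G. Reinelt, Consecutive ones and a betweenness problem in computational biology, in: Proceedings of the Sixth IPCO Conference, Houston, 1998, pp. 213–228.

[5] M. Conforti, M. Di Summa, Y. Faenza, Balas formulation for the union of polytopes is optimal, arXiv:1711.00891, 2017.

[6] E. Helly, Über Mengen konvexer Körper mit gemeinschaftlichen Punkten, Jahresber. Deutsch. Math.-Verein. 32 (1923) 175–176.

[7] The On-Line Encyclopedia of Integer Sequences, Sequence A000699, https://oeis.org/A000699.

[8] M. Oswald, Weighted consecutive ones problems, Ph.D. Thesis, University of Heidelberg, 2003.

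[9] M. Oswald, G. Reinelt, The weighted consecutive ones problem for a fixed number of rows or columns, Oper. Res. Lett. 31 (2003) 350–356.

[10] M.E. Pfetsch, G. Rinaldi, P. Ventura, Optimal patchings for consecutive ones matrices, Math. Program. Comput. 14 (2022) 43–84.

[11] J. Radon, Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten, Math. Ann. 83 (1921) 113–115.
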